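# Nearly Linear One-Pass Space Is Necessary for High Moments of Signed Rectangles in Logarithmic Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the space needed to estimate the frequency moment $F_k$ of a stream of $m$ axis-aligned rectangles with signed, polynomially bounded integer weights. For $k>2$, the algorithm of Tirthapura and Woodruff has optimal space as a function of the grid size, but this can far exceed the size of the input. In terms of $m$, the known lower bound is about $m^{1-2/k}$, which is the complexity for points. We show that the right exponent for rectangles is $1$. For all constants $k>2$, $a\ge1$ and $\varepsilon>0$, a one-pass algorithm that approximates $F_k$ even within a factor $m^a$ needs $m^{1-\varepsilon}$ bits. This holds on a grid of constant side length and dimension $O(\log m)$, with constants depending on $k,a,\varepsilon$. On that grid the whole stream fits in $O(m\log m)$ bits, and $F_2$ takes only polylogarithmic space. For $p$ passes we prove a lower bound of $m^{1/2-\varepsilon}/p$ bits in the same setting. Both bounds are unconditional and apply to arbitrary randomized algorithms.

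**Keywords:** frequency moments, rectangles, spatial data streams, lower bounds

## 1. INTRODUCTION

A few rectangles can describe a function on an enormous grid. A box histogram of a table with many attributes is one example [19], and the difference of two such histograms is a sum of rectangles with weights of both signs. Tirthapura and Woodruff [20] showed how to estimate the frequency moments of such a sum in a stream. On the grid $[\Delta]^d$ they use polylogarithmic space for $k\le2$, and $\Delta^{d(1-2/k)}$ space, up to polylogarithmic factors, for $k>2$. They observe that the latter bound is optimal because points are rectangles.

That argument uses streams about as long as the grid is large, whereas rectangles are most useful when there are far fewer of them than grid points. A short stream of points is easy to summarize: $m$ points need only about $m^{1-2/k}$ space, however large the grid [6]. It is natural to ask whether the rectangle algorithm can be improved in the same way. We show that it cannot. With signed weights in logarithmic dimension, no one-pass algorithm saves a fixed power of $m$ over storing its input, even for $k=2.001$ and even if it may err by a factor $m^{100}$.

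### 1.1 Problem Definition

A rectangle is a product of $d$ intervals of $[\Delta]=\{1,\dots,\Delta\}$. A stream lists at most $m$ rectangles, each with an integer weight of absolute value $m^{O(1)}$. The frequency $v(x)$ is the total weight of the rectangles containing $x$, and $F_k=\|v\|_k^k=\sum_x|v(x)|^k$. An $\alpha$-approximation is a number in $[F_k,\alpha F_k]$.

An algorithm with space $S\ge1$ keeps $S$ bits between updates and must succeed with probability $2/3$. It has unlimited time and free access to a random string.

We prove our bounds for a promise problem. Let $2<k\le k'$ and $a\ge1$. In $\mathrm{Gap}(k,k',a)$ a threshold $F^*$ is known in advance, and the algorithm must

- reject if $F_{k'}\le F^*$, and
- accept if $F_k>m^aF^*$.

Frequencies are integers, so $F_k\le F_{k'}$. Hence an $m^a$-approximation of $F_k$ solves this problem.

### 1.2 Our Results

Fix $2<k\le k'$, $a\ge1$ and $0<\varepsilon<1/2$. There is a constant $\Delta$ such that, for all large $m$, the following hold for some $d=O(\log m)$ and some $F^*$. The constants in the bounds on $d$ and on the weights depend on the fixed parameters.

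- **One pass.** $\mathrm{Gap}(k,k',a)$ requires $S\ge m^{1-\varepsilon}$ (Theorem 7). Each update takes $O(\log m)$ bits, so the exponent $1$ is optimal.
- **Several passes.** With $p$ passes it requires $pS\ge m^{1/2-\varepsilon}$ (Theorem 8).

Thus the one-pass exponent of $m$ jumps from $0$ to $1$ at $k=2$, while for points it grows continuously. The table compares one-pass space for $k>2$, omitting polylogarithmic factors.

| Approximation factor | $m$ signed points | $m$ signed rectangles, $d=O(\log m)$ |
|---|---|---|
| constant | $m^{1-2/k}$ [4, 6, 7] | between $m^{1-\varepsilon}$ and $m$ |
| $m^a$, with $a>k/2-1$ | $1$, by estimating $F_2$ [1] | between $m^{1-\varepsilon}$ and $m$ |

The multi-pass bound improves on the bound for points when $k<4$, and for every $k>2$ when the approximation factor is large. We do not know whether it is tight.

**Extensions:** Both bounds apply to $m^a$-approximation of $\sum_xG(v(x))$ whenever $|z|^k\le G(z)\le|z|^{k'}$ for all integers $z$, since this sum lies between $F_k$ and $F_{k'}$. Negative weights are needed for hardness at every polynomial factor. With nonnegative weights $w_i$, the sum $\sum_iw_i^k|r_i|$ over the rectangles $r_i$ is within a factor $m^{k-1}$ of $F_k$.

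### 1.3 Our Techniques

We first construct a random *noise* vector in $n$ dimensions. It is a sum of only $n^{o(1)}$ rectangles, yet it behaves like $n$ independent signs and masks a *spike* of height $\sqrt n$. In $\ell_k$ the spike is larger than the noise by a factor $n^{1/2-1/k}$. Taking $g$-fold tensor products raises this gap to any desired power of $m$, while multiplying the number of rectangles by only $m^{\varepsilon}$.

The difficulty is that an algorithm sees the individual rectangles, so it can recognize the noise and set it aside. We must add the noise without showing it. To do so we alternate two steps.

1. *Hidden bits give hidden vectors.* Suppose we can add a term or omit it, and the algorithm cannot tell which. Take two candidate noise vectors and add exactly one of them. The algorithm cannot remember a typical rejected candidate, and it does not know which candidate was rejected. So it cannot remember the selected one either.
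2. *Hidden vectors give hidden bits.* Insert a random mask, then delete a slightly different vector. The difference cancels the hidden noise and may also add a spike. The algorithm cannot tell whether the spike was added.

Each round replaces one noise factor of the tensor product by a spike. It doubles the number of terms, and it increases the algorithm's advantage by a factor $n^{o(1)}$. After $g$ rounds the sum telescopes, leaving only products of $g$ noise vectors and, possibly, a product of $g$ spikes.

### 1.4 Other Approaches

One could try to prove a lower bound for linear sketches and then invoke an equivalence between sketches and turnstile algorithms [8, 10, 13]. These equivalences use streams that are long compared with the dimension of the frequency vector, while here stream length is the resource being measured. For restricted stream lengths the equivalence can fail [11]. We therefore analyze the memory state directly.

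### 1.5 Related Work

Frequency moments were introduced to streaming by Alon, Matias and Szegedy [1]. The exponent $1-2/k$ for points comes from [4, 7, 9], and Braverman and Ostrovsky [6] give the upper bound in terms of the number of nonzero frequencies. The work closest to ours is [20] and its extension by Li, Lin, Woodruff and Zhang [12], who save a factor $\alpha^{2/k}$ in space for $\alpha$-approximation. The lower bounds in both papers are inherited from points.

Other work on rectangles and implicitly given sets concerns union volume [5, 15] and moments below $1$ [3]. As recorded in [15], the update time of [20] is exponential in $d$. We refer only to its space bounds.

Several of our tools have earlier sources. The use of Hellinger distance with a direct sum follows [4], and its combination with a Poincaré-type inequality follows [2]. Lemma 2 is an analogue of the metric cotype inequality for Hilbert space [16] and has the same kind of Fourier proof. Random masks are used in [8], and hiding data from a reader with bounded memory goes back to Maurer [14]. Section 4 approximates an acceptance probability by a univariate polynomial, as Razborov does [18], and finishes with the argument of Nisan and Szegedy [17]. To our knowledge, the noise distribution and the alternating construction are new.

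**Paper Overview:** Section 2 constructs the hard stream. Section 3 analyzes it for one pass, and Section 4 for several passes.

## 2. THE TELESCOPING STREAM

For an integer $h\ge1$, put
$$R=4^h,\qquad n=R^h,\qquad r=2R+2,\qquad \kappa=8^{h+1},\qquad \Delta=\lceil(2n)^{k'+1}\rceil .$$
The *type* of $x\in[\Delta]^n$ is the set $\{i:x_i=1\}$. The points of each type form a rectangle. Let $V\cong\mathbb Z^{2^n}$ be the group of integer functions on $[\Delta]^n$ that depend only on the type. Norms are sums over grid points, while $\langle\gamma,z\rangle$ denotes the inner product on $\mathbb R^{2^n}$.

Let $\psi(\theta)=1-\cos\theta=\frac12|1-\exp(\mathrm i\theta)|^2$. The function $\sqrt\psi$ is even and subadditive.

**Lemma 1.** *There are finitely supported distributions $\mathsf{Noise}$ and $\mathsf{Spike}$ on $V$, the latter invariant under negation, with the following properties.*

*(a) Every vector in either support is a sum of at most $r$ rectangles with integer weights of absolute value at most $\sqrt n$.*

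*(b) Every noise vector $\xi$ has $\|\xi\|_\infty\le2n$ and $\|\xi\|_{k'}^{k'}\le n\Delta^{n-1}$. Every spike $\phi$ has $\|\phi\|_\infty=\sqrt n$ and $\|\phi\|_k^k=n^{k/2}\Delta^{n-1}$.*

*(c) For every $\gamma\in\mathbb R^{2^n}$, with $\phi\sim\mathsf{Spike}$ and independent $\xi,\xi'\sim\mathsf{Noise}$,*
$$\mathbf E\,\psi(\langle\gamma,\phi\rangle)\le\kappa\,\mathbf E\,\psi(\langle\gamma,\xi-\xi'\rangle).$$

*Proof.* A spike is $\pm\sqrt n\cdot\mathbf 1[x_i=1]$, with a uniform sign and a uniform $i\in[n]$.

For $I\subseteq[n]$, let $\chi_I$ be the indicator of the rectangle $\{x:x_i\ge2\text{ for all }i\in I\}$. Split $[n]$ recursively into $R$ equal blocks, so that $[n]$ has depth $0$ and singletons have depth $h$. Draw independent uniform subsets $I,I'\subseteq[n]$. For a block $J$ define
$$D_J=\chi_{I\cap J}-\chi_{I'\cap J},\qquad T_J=\sum_{J'\text{ child of }J}D_{J'}-D_J,$$
where $T_J$ is defined only for depths below $h$.

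With probability $1/2$ the noise is $0$. Otherwise it is one of $h+1$ equally likely options. One option is $D_{[n]}$. For each $0\le j<h$, another is $2^{hj}T_J$, where $J$ is a uniform block of depth $j$. Since $\sqrt n=2^{h^2}$, part (a) follows.

For (b), the claims about spikes are immediate. The function $D_{[n]}$ is bounded by $1$ and vanishes on the empty type, so its support has at most $n\Delta^{n-1}$ points. The function $T_J$ vanishes on all types of size at most one. Indeed, if no coordinate in $J$ equals $1$, all its terms vanish. If exactly one does, the child containing that coordinate contributes $D_J$ and the other children contribute $0$. Hence $2^{hj}T_J$ is supported on at most $n^2\Delta^{n-2}$ points, and it is bounded by $2^{h(h-1)}(R+1)\le2n$. The choice of $\Delta$ gives (b).

For (c), write $N(z)=\sqrt{\psi(\langle\gamma,z\rangle)}$. With $J$ uniform of depth $j$, let
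$$\alpha_j^2=\mathbf E\,N(2^{hj}D_J)^2,\qquad \beta_j^2=\mathbf E\,N(2^{hj}T_J)^2 .$$
Fix a block $J$ of depth $j<h$. Let $Z_1,\dots,Z_R$ be the vectors $2^{hj}D_{J'}$ of its children, and put $s=\sum_l\mathbf E\,N(Z_l)^2$. The $Z_l$ are independent, and each is a difference of two i.i.d. vectors. Therefore
$$\mathbf E\exp(\mathrm i\langle\gamma,Z_l\rangle)=1-\mathbf E\,N(Z_l)^2\in[0,1],$$
and likewise for $2^hZ_l$. It follows that
$$\mathbf E\,N\Big(\sum_lZ_l\Big)^2=1-\prod_l\big(1-\mathbf E\,N(Z_l)^2\big)\ge1-\exp(-s)\ge\tfrac12\min(1,s).$$
Subadditivity gives $N(2^hZ_l)^2\le R\,N(Z_l)^2$, so
$$\frac1R\sum_l\mathbf E\,N(2^hZ_l)^2\le\min(1,s).$$
Now $\sum_lZ_l=2^{hj}(D_J+T_J)$. Averaging over $J$ and applying Minkowski's inequality, we obtain $\alpha_{j+1}\le\sqrt2(\alpha_j+\beta_j)$. By iteration and Cauchy–Schwarz,
$$\alpha_h^2\le2^h(h+1)\Big(\alpha_0^2+\sum_{j<h}\beta_j^2\Big)=2^{h+1}(h+1)^2\,\mathbf E\,N(\xi)^2 .$$
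At depth $h$, the vector $2^{h^2}D_J$ is a random spike with probability $1/2$ and is $0$ otherwise. So $\mathbf E\,N(\phi)^2=2\alpha_h^2$. Also $\mathbf E\,N(\xi)^2\le2\,\mathbf E\,N(\xi-\xi')^2$, because $\xi'=0$ with probability at least $1/2$. Finally, $2^{h+3}(h+1)^2\le\kappa$. ∎

For a positive integer $q$, let $V_q=V/qV$. Its characters are the maps $y\mapsto\exp(\mathrm i\langle\gamma,y\rangle)$ with $\gamma\in\frac{2\pi}q\{0,\dots,q-1\}^{2^n}$.

**Lemma 2.** *Let $\Psi$ map $V_q$ to a Euclidean space. For independent $y,\phi,\xi,\xi'$, with $y$ uniform in $V_q$ and the others as in Lemma 1,*
$$\mathbf E\|\Psi(y+\phi)-\Psi(y)\|^2\le\kappa\,\mathbf E\|\Psi(y-\xi)-\Psi(y-\xi')\|^2 .$$

*Proof.* For fixed $z$, Parseval's identity gives
$$\mathbf E_y\|\Psi(y+z)-\Psi(y)\|^2=2\sum_\gamma\|\hat\Psi(\gamma)\|^2\,\psi(\langle\gamma,z\rangle).$$
Apply Lemma 1(c) to each term. ∎

**The Forest:** Take $t$ complete binary trees of height $g$. Let $C_j$ be the set of nodes at level $j$, with the leaves at level $0$ and the roots at level $g$. The children of $c$ are $c0$ and $c1$. Put $q=300\,n\,2^{n+g}t$, and draw the following independently:

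- a *candidate* $\sigma_c\sim\mathsf{Noise}$ for each non-root node $c$;
- a uniform *selector* $b_c\in\{0,1\}$ and a uniform *mask* $y_c\in V_q$ for each non-leaf node $c$;
- a spike $\phi_{\tau,j}\sim\mathsf{Spike}$ for each tree $\tau$ and each level $1\le j\le g$.

For $c\in C_j$ in tree $\tau$, with $j\ge1$, write $\phi_c=\phi_{\tau,j}$, and let $\xi_c=\sigma_{cb_c}$ be the selected candidate.

Every node also has a *bit* $\zeta_c$. A non-root node has bit $1$ exactly when its parent selects it. The bits of the roots are the input to the construction.

The *label* $U_j$ consists of all spikes at levels below $j$ and all candidates at levels $j$ and above.

**The Rectangles:** The grid is $[\Delta]^{d_0}\times([\Delta]^n)^g$, where $d_0=\lceil\log_\Delta t\rceil$. Assign distinct points $x_\tau\in[\Delta]^{d_0}$ to the trees. Let $c\in C_j$ be a non-leaf node of tree $\tau$, and let $c=c_j,c_{j+1},\dots,c_g$ be its path to the root. Define a linear map on $V$ by
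$$L_c(z)=\mathbf 1_{\{x_\tau\}}\otimes\phi_{\tau,1}\otimes\cdots\otimes\phi_{\tau,j-1}\otimes z\otimes\sigma_{c_j}\otimes\cdots\otimes\sigma_{c_{g-1}} .$$
This map is determined by $U_j$. If $j\ge2$ and $c'$ is a child of $c$, then
$$L_{c'}(\phi_{c'})=L_c(\sigma_{c'}).\tag{1}$$

To put $L_c(z)$ in the stream, write $z$ as a combination of the $2^n$ type rectangles. Expand each noise or spike factor by a fixed representation from Lemma 1(a), and multiply out. This yields at most $2^nr^{g-1}$ weighted rectangles. We apply $L_c$ to an element of $V_q$ by taking its representative with entries in $\{0,\dots,q-1\}$. Figure 1 gives the stream.

> For $j=1,\dots,g$:
> 1. **Segment $A_j$.** For each $c\in C_j$, add $L_c(y_c)$.
> 2. **Segment $B_j$.** For each $c\in C_j$, add $-L_c(w_c)$, where $w_c=y_c+\xi_c-\zeta_c\phi_c\in V_q$.
>
> **Figure 1: The telescoping stream.**

Segment $A_j$ is determined by $U_j$ and $(y_c)_{c\in C_j}$. Segment $B_j$ is determined by $U_j$ and $(w_c)_{c\in C_j}$.

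**The Parameters:** Choose a constant $h$ with $(k-2)h\ge\max\{2k',\,240(a+2)/\varepsilon\}$, and set
$$g=\Big\lceil\frac{2(a+2)\log_2m}{(k-2)h^2}\Big\rceil,\qquad t=\Big\lfloor\frac m{2^n(2r)^g}\Big\rfloor,\qquad F^*=t\,2^{gk'}(n\Delta^{n-1})^g .$$
We have $2^{30hg}\le2^{30h}m^{\varepsilon/4}$ and $2r\le2^{5h}$. Since $n$ is a constant, for large $m$
$$2^{30hg}\le m^{\varepsilon/3}\qquad\text{and}\qquad t\ge m^{1-\varepsilon/2}.\tag{2}$$
These parameters are fixed for the rest of the paper.

**Theorem 3.** *For large $m$, the stream has at most $m$ rectangles, weights of absolute value $m^{O(1)}$, and dimension $O(\log m)$. For any root bits, the following holds with probability at least $0.99$. If all root bits are $0$, then $F_{k'}\le F^*$. Otherwise $F_k>m^aF^*$.*

*Proof.* There are fewer than $t2^g$ non-leaf nodes, so there are at most $2t2^g\cdot2^nr^{g-1}\le m$ rectangles. The weights are bounded by $qn^{g/2}=m^{O(1)}$, and $d=d_0+gn=O(\log m)$.

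The entries of $\xi_c-\zeta_c\phi_c$ are bounded by $3n$. So the probability that some entry of some $w_c$ wraps around modulo $q$ is at most $t2^{g+n}\cdot3n/q=0.01$. Suppose none does. Then $A_j$ and $B_j$ together add
$$\sum_{c\in C_j}\zeta_cL_c(\phi_c)-\sum_{c\in C_j}L_c(\xi_c).$$
By (1), for $j\ge2$ the second sum at level $j$ equals the first sum at level $j-1$. Therefore
$$v=\sum_{c\in C_g}\zeta_cL_c(\phi_c)-v_0,\qquad\text{where }v_0=\sum_{c\in C_1}L_c(\xi_c).$$

Different trees have disjoint supports, and each contributes $2^{g-1}$ products of $g$ noise vectors to $v_0$. By Lemma 1(b) and the triangle inequality, $\|v_0\|_k^k\le\|v_0\|_{k'}^{k'}\le F^*$. This settles the case in which all root bits are $0$.

For a root $c$ we have $\|L_c(\phi_c)\|_k^k=(n^{k/2}\Delta^{n-1})^g=\Gamma F^*$, where
$$\Gamma=\frac{2^{g((k-2)h^2-k')}}t\ge\frac{2^{g(k-2)h^2/2}}m\ge m^{a+1}.$$
If some root bit is $1$, then $F_k\ge(\Gamma^{1/k}-1)^kF^*>m^aF^*$ for large $m$. ∎

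## 3. $F_k$, $k>2$, IN ONE PASS

For probability distributions $P,Q$, let $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$. When $P$ and $Q$ depend on random parameters, write
$$\operatorname{dist}(P,Q)=\big(\mathbf E\,H^2(P,Q)\big)^{1/2},$$
where the expectation is over those parameters. This satisfies the triangle inequality. We use the following standard facts (see, e.g., [4]).

**Fact 4.** *(a) $H^2$ is jointly convex and does not increase when the same map is applied to both distributions. Total variation distance is at most $H$.*

*(b) If $Z_1,\dots,Z_N$ are independent given $W$, and $M$ takes at most $2^S$ values, then*
$$\frac1N\sum_l\mathbf E\,H^2\big(\mathrm{Law}(M\mid W,Z_l),\ \mathrm{Law}(M\mid W)\big)\le\frac SN .$$

Part (b) holds because $H^2$ is at most the Kullback–Leibler divergence and $\sum_lI(M;Z_l\mid W)\le S$.

Fix a deterministic one-pass algorithm with space $S$, and put $\rho=\sqrt{S/t}$. Let $M_j$ be its state after $B_j$, and let $M_0$ be its initial state.

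The first $2j$ segments depend on the selectors above level $j$ only through the bits at level $j$. We may therefore run them with these bits set to any $z\in\{0,1\}^{C_j}$, even one that no choice of selectors produces. Let $P_j(z)$ be the resulting law of $M_j$, conditioned on $U_j$ and the spikes at level $j$. Let $z^c$ be $z$ with bit $c$ flipped. With $c$ uniform in $C_j$, define
$$\delta_j=\max_z\ \operatorname{dist}\big(P_j(z),P_j(z^c)\big),\qquad\delta_0=0 .$$

The next two lemmas are the two steps of Section 1.3. Fix $1\le j\le g$, write $\xi=(\xi_c)_{c\in C_j}$, and let $Q(\xi)$ be the law of $M_{j-1}$ given $U_j$ and $\xi$.

**Lemma 5.** *Let $c$ be uniform in $C_j$, and obtain $\xi'$ from $\xi$ by resampling $\xi_c$ independently. Then*
$$\operatorname{dist}\big(Q(\xi),Q(\xi')\big)\le\eta_j:=2\delta_{j-1}+2\rho .$$

*Proof.* For $j=1$ the state $M_0$ is constant, so assume $j\ge2$. Let $\bar\xi_c$ be the candidate that $c$ rejects. As $c$ ranges over $C_j$, the variables $\xi_c,\bar\xi_c,b_c$ are mutually independent and independent of $U_j$. So we may take $\xi'_c=\bar\xi_c$.

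Let $Q_c(\xi,s)$ be the law of $M_{j-1}$ given $U_j$, $\xi$ and $\bar\xi_c=s$. Apply Fact 4(b) to the rejected candidates, with $W=(U_j,\xi)$. Since $|C_j|\ge t$, and since $\xi$ and $\xi'$ are exchangeable given $c$,
$$\operatorname{dist}\big(Q(\xi),Q_c(\xi,\xi'_c)\big)\le\rho,\qquad\operatorname{dist}\big(Q(\xi'),Q_c(\xi',\xi_c)\big)\le\rho.\tag{3}$$

Let $z$ be the bits at level $j-1$, and let $z'$ be those bits after $b_c$ is flipped. The variables conditioned on in $P_{j-1}$ are exactly $U_j$ and the candidates at level $j-1$. Flipping $b_c$ with all candidates fixed preserves the probability measure and exchanges $\xi_c$ with $\bar\xi_c$.

Hold $(U_j,\xi,\bar\xi_c)$ fixed, and average over the selectors at level $j$ and the other rejected candidates. Then $P_{j-1}(z)$ averages to $Q_c(\xi,\xi'_c)$, and $P_{j-1}(z')$ averages to $Q_c(\xi',\xi_c)$. By convexity,
$$\operatorname{dist}\big(Q_c(\xi,\xi'_c),Q_c(\xi',\xi_c)\big)\le\operatorname{dist}\big(P_{j-1}(z),P_{j-1}(z')\big).\tag{4}$$

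Let $c'$ be a uniform child of $c$ and let $c''$ be its sibling, so that $z^{c'}=(z')^{c''}$. The node $c'$ is uniform in $C_{j-1}$, and $z$, $c'$ and the variables conditioned on in $P_{j-1}$ are independent. The same holds for $z'$ and $c''$. Hence $P_{j-1}(z)$ and $P_{j-1}(z')$ are each within $\delta_{j-1}$ of $P_{j-1}(z^{c'})$. So (4) is at most $2\delta_{j-1}$, and (3) completes the proof. ∎

**Lemma 6.** $\delta_j\le\sqrt\kappa\,(4\eta_j+2\rho)$.

*Proof.* Let $M$ be the state after $A_j$. It is a function of $M_{j-1}$, $U_j$ and the masks at level $j$. Put $u_c=y_c+\xi_c\in V_q$ for $c\in C_j$. The vector $u$ is uniform, and it is independent of the tuple consisting of $U_j$, $\xi$, $M_{j-1}$ and the spikes at level $j$. A subscript $-c$ omits coordinate $c$. Define
$$G_c(s,y)=\mathrm{Law}\big(M\mid U_j,\ u_{-c},\ \xi_c=s,\ y_c=y\big),\qquad G_c(y)=\mathbf E_{s\sim\mathsf{Noise}}\,G_c(s,y).$$
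Given $U_j$ and $u_{-c}$, these laws do not depend on the spikes or bits at level $j$.

In (5)–(7), the variables $c,U_j,u_{-c},y,s,s',\phi$ are drawn independently, with $c$ and $y$ uniform, $s,s'\sim\mathsf{Noise}$ and $\phi\sim\mathsf{Spike}$.

To sample $G_c(s,y)$, draw $\xi_{-c}$, draw $M_{j-1}$ from $Q(\xi)$ with $\xi_c=s$, and run $A_j$ with masks $u_{-c}-\xi_{-c}$ and $y$. Only the law $Q(\xi)$ involves $s$. So Fact 4(a) and Lemma 5 give
$$\operatorname{dist}\big(G_c(s,y),G_c(y)\big)\le\operatorname{dist}\big(G_c(s,y),G_c(s',y)\big)\le\eta_j.\tag{5}$$

The coordinates of $\xi$ are independent given $(U_j,u)$, and the law of $M$ given $(U_j,u,\xi_c)$ is $G_c(\xi_c,u_c-\xi_c)$. By Fact 4(b) and the triangle inequality,
$$\operatorname{dist}\big(G_c(s,y-s),G_c(s',y-s')\big)\le2\rho .$$
The pair $(s,y-s)$ has the same law as $(s,y)$. Applying (5) on both sides gives
$$\operatorname{dist}\big(G_c(y-s),G_c(y-s')\big)\le2\eta_j+2\rho.\tag{6}$$
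For each value of $(c,U_j,u_{-c})$, apply Lemma 2 to $\Psi(y)=\sqrt{G_c(y)}$. Together with (6) and two more uses of (5), this yields
$$\operatorname{dist}\big(G_c(s,y),G_c(s,y+\phi)\big)\le2\eta_j+\sqrt\kappa\,(2\eta_j+2\rho).\tag{7}$$

Now fix $z\in\{0,1\}^{C_j}$ and compare the runs with bits $z$ and $z^c$. In both runs $w=(w_{c'})_{c'\in C_j}$ is uniform, and it is independent of the tuple consisting of $U_j$, $\xi$, $M_{j-1}$ and the spikes at level $j$. Condition on $U_j$, these spikes, and $w$. Then $u_{-c}$ has the same value in both runs, and the two laws of $M$ are, in some order,
$$\mathbf E_s\,G_c(s,w_c-s)\qquad\text{and}\qquad\mathbf E_s\,G_c(s,w_c-s+\phi_c).$$
Because $w$ is uniform, $(U_j,u_{-c},s,w_c-s,\phi_c)$ has the same law as $(U_j,u_{-c},s,y,\phi)$ in (7). In both runs $M_j$ is the same function of $(M,U_j,w)$. Applying this function and averaging over $s$ and $w$, Fact 4(a) bounds $\operatorname{dist}(P_j(z),P_j(z^c))$ by the right side of (7). ∎

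**Theorem 7.** *Fix $2<k\le k'$, $a\ge1$ and $0<\varepsilon<1/2$. For large $m$, take the constant $\Delta$, the dimension $d=O(\log m)$ and the threshold $F^*$ of Section 2. Every randomized one-pass algorithm for $\mathrm{Gap}(k,k',a)$ on streams of at most $m$ rectangles, with signed weights bounded as in Theorem 3, uses at least $m^{1-\varepsilon}$ bits. In particular, so does every one-pass $m^a$-approximation algorithm for $F_k$ on these streams.*

### 3.1 Completing the One-Pass Analysis

*Proof of Theorem 7.* Fix the random string of the algorithm. Lemmas 5 and 6 give $\delta_j\le\sqrt\kappa\,(8\delta_{j-1}+10\rho)$, so by induction
$$\delta_g\le(18\sqrt\kappa)^g\sqrt{S/t}.$$
Compare the stream in which all root bits are $0$ with the stream in which only one uniformly chosen root has bit $1$. By Fact 4(a), their acceptance probabilities differ by at most $(18\sqrt\kappa)^g\sqrt{S/t}$. This remains true after averaging over the random string.

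By Theorem 3, a correct algorithm makes the difference at least $1/3-0.02>1/4$. Using $\kappa\le2^{6h}$ and (2),
$$S\ge\frac t{16\,(324\kappa)^g}\ge\frac t{2^{30hg}}\ge m^{1-\varepsilon}.\qquad∎$$

## 4. $F_k$, $k>2$, IN SEVERAL PASSES

Section 3 uses the fact that a state cannot depend on later segments, which fails in a second pass. The same stream is still hard, because $U_j$ contains neither the candidates at level $j-1$ nor the spikes at level $j$.

**Theorem 8.** *In the setting of Theorem 7, every randomized $p$-pass algorithm for $\mathrm{Gap}(k,k',a)$ with space $S$ has $pS\ge m^{1/2-\varepsilon}$.*

We use the Chernoff bounds and Markov's inequality for polynomials in the following forms.

**Fact 9.** *(a) Let $X$ be a sum of independent variables in $[0,B]$, with mean $\mu\le\mu'$. Then $\Pr[X<\mu/2]\le\exp(-\mu/(8B))$ and $\Pr[X>2\mu']\le\exp(-\mu'/(3B))$.*

*(b) A real polynomial $Q$ of degree at most $D$ satisfies $\max_{[0,1]}|Q'|\le2D^2\max_{[0,1]}|Q|$.*

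*Proof of Theorem 8.* Set each root bit to $1$ independently with probability $\lambda$, and let $P(\lambda)$ be the acceptance probability. Put
$$K=2^g(2gpS+g+6),\qquad K_j=(24\kappa)^jK,\qquad D=\lceil6\kappa K_g\rceil .$$
We will show that $P$ is within $0.01$ of a real polynomial of degree at most $D$ on $[0,1]$. By averaging over the random string, it suffices to show this for a deterministic algorithm.

**Expanding a Transcript:** A transcript records the state after each segment in each pass. There are at most $2^{2gpS}$ transcripts. Fix one, $\pi$, and let $P_\pi(\lambda)$ be its probability. The run produces $\pi$ exactly when every segment takes its $p$ prescribed initial states to its $p$ prescribed final states. The indicator of this event is therefore
$$\prod_{j=1}^gf_j\big(U_j,(y_c)_{c\in C_j}\big)\,f'_j\big(U_j,(w_c)_{c\in C_j}\big)$$
for some functions $f_j,f'_j$ with values in $\{0,1\}$.

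Fix $U_j$. For uniform $y\in V_q^{C_j}$ and any shift $z$,
$$\mathbf E_y\,f_j(U_j,y)f'_j(U_j,y+z)=\sum_\gamma\overline{\hat f_j(\gamma)}\,\hat f'_j(\gamma)\exp(\mathrm i\langle\gamma,z\rangle).$$
By Cauchy–Schwarz and Parseval, the absolute values of the coefficients sum to at most $1$. So the right side equals $\mathbf E[\omega_j\exp(\mathrm i\langle\gamma^j,z\rangle)]$ for a random vector $\gamma^j=(\gamma_c)_{c\in C_j}$ and a random complex number $\omega_j$ with $|\omega_j|\le1$. Their joint law depends only on $U_j$. Draw these pairs with fresh randomness for each $j$.

Put $\theta_c=\langle\gamma_c,\phi_c\rangle$ for non-leaves and $\theta_c=0$ for leaves. The shift at node $c$ is $\xi_c-\zeta_c\phi_c$. The selectors and root bits are independent of the candidates, the spikes and the pairs $(\gamma^j,\omega_j)$. Averaging over the selectors and root bits gives
$$P_\pi(\lambda)=\mathbf E\Big[\prod_{j=1}^g\omega_j\Lambda_j\ \prod_{c\in C_g}\big(1-\lambda+\lambda\exp(-\mathrm i\theta_c)\big)\Big],\tag{8}$$
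where
$$\Lambda_j=\prod_{c\in C_j}\frac12\sum_{b\in\{0,1\}}\exp\big(\mathrm i\langle\gamma_c,\sigma_{cb}\rangle-\mathrm i\theta_{cb}\big).$$
Every factor in (8) has modulus at most $1$.

Define
$$X_j=\sum_{c\in C_j}\psi(\langle\gamma_c,\sigma_{c0}-\sigma_{c1}\rangle),\qquad Y_j=\sum_{c\in C_j}\psi(\theta_c),\qquad\mu_j=\mathbf E[X_j\mid U_j,\gamma^j].$$
The average of $\exp(\mathrm i\alpha)$ and $\exp(\mathrm i\beta)$ has squared modulus $1-\psi(\alpha-\beta)/2$. Also $\psi(\alpha_1+\alpha_2+\alpha_3)\le3\sum_l\psi(\alpha_l)$. Together these give
$$|\Lambda_j|\le\exp(-X_j/12+Y_{j-1}/4).\tag{9}$$

**The Contribution of $\mu_g>K_g$:** Given $(U_j,\gamma^j)$, the candidates at level $j-1$ and the spikes at level $j$ keep their original laws. So $X_j$ is conditionally a sum of independent variables in $[0,2]$. Grouped by trees, $Y_j$ is conditionally a sum of independent variables in $[0,2^g]$, and its mean is at most $\kappa\mu_j$ by Lemma 1(c). By Fact 9(a), each of the $2g$ events
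$$\{\mu_j>K_j\text{ and }X_j<K_j/2\},\qquad\{\mu_j\le K_j\text{ and }Y_j>2\kappa K_j\}\qquad(1\le j\le g)$$
has probability at most $\exp(-K/2^g)$.

Suppose that none of them occurs and that $\mu_g>K_g$. Let $j\ge1$ be least with $\mu_j>K_j$. Then $X_j\ge K_j/2$ and $Y_{j-1}\le2\kappa K_{j-1}=K_j/12$. The latter also holds for $j=1$, since $Y_0=0$. By (9), $|\Lambda_j|\le\exp(-K_j/48)\le\exp(-K)$.

Thus the event $\mu_g>K_g$ contributes at most $3g\exp(-K/2^g)$ to (8) in absolute value, for every $\lambda\in[0,1]$.

**The Contribution of $\mu_g\le K_g$:** The spikes at level $g$ occur in no $U_j$ and no $\Lambda_j$, and they do not affect $\mu_g$. They are independent and symmetric. Averaging over them therefore turns the last product in (8) into
$$\prod_{c\in C_g}(1-\lambda\nu_c),\qquad\text{where }\nu_c=\mathbf E_\phi\,\psi(\langle\gamma_c,\phi\rangle)\ge0 .$$
By Lemma 1(c), $\sum_c\nu_c\le\kappa\mu_g\le\kappa K_g$. The coefficient of $\lambda^l$ thus has absolute value at most $(\kappa K_g)^l/l!$, which is at most $2^{-l}$ for $l\ge D$. Dropping the terms of degree above $D$ changes the product by at most $2^{-D}\le\exp(-K)$ on $[0,1]$.

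**The Degree Bound:** Combining the two contributions and taking real parts, $P_\pi$ is within $4g\exp(-K/2^g)$ of a real polynomial of degree at most $D$. Sum over the accepting transcripts. We obtain a polynomial $Q$ of degree at most $D$ with
$$|P-Q|\le2^{2gpS}\cdot4g\exp(-2gpS-g-6)<0.01\quad\text{on }[0,1],$$
as claimed.

For a correct algorithm, Theorem 3 gives $P(0)\le1/3+0.01$ and $P(5/t)\ge2/3-0.01-\exp(-5)$. Hence $Q(5/t)-Q(0)\ge1/4$, while $|Q|\le1.01$ on $[0,1]$. By Fact 9(b), $1/4\le15D^2/t$, so $\sqrt t\le8D$. Finally,
$$8D\le504\,\kappa\,(48\kappa)^g\,g\,pS\le2^{30hg}\,pS .$$
By (2), $pS\ge m^{1/2-\varepsilon/4-\varepsilon/3}\ge m^{1/2-\varepsilon}$. ∎
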